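# From Approximate to Pure Local Privacy: When the Factor Two Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

An $(\varepsilon,\delta)$-locally private randomizer can be replaced by a purely private one with almost the same output distribution. The best known general conversion doubles $\varepsilon$, which is costly when accuracy depends exponentially on the privacy parameter. We determine when this loss can be avoided. For every $\varepsilon'\in[\varepsilon,2\varepsilon]$, the worst-case total variation distance from an $(\varepsilon,\delta)$-private randomizer to an $\varepsilon'$-private one is
$$\sinh(\varepsilon-\varepsilon'/2)\sqrt{\delta/(e^\varepsilon-1)},$$
up to an additive $\delta$, with no dependence on the input or output space. In particular, $\varepsilon$ can be kept unchanged at distance $\sqrt\delta/2+\delta$. For sequentially interactive protocols with $n$ users and fixed $\varepsilon\le\varepsilon'<2\varepsilon$, conversion with vanishing error is always possible if and only if $\delta=o(1/n^2)$. Full interaction behaves differently. For every $\varepsilon'<2\varepsilon$, we construct a three-round $(\varepsilon,2^{-\Omega(n)})$-private protocol at distance at least $0.99$ from every $\varepsilon'$-private local protocol, whatever its number of rounds.

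## 1 Introduction

Local differential privacy lets a server learn from users who do not trust it: each user randomizes their data before sending anything [10]. The definition has a pure form, with one parameter $\varepsilon$, and an approximate form, which allows an additive slack $\delta$. Conversions from the second form to the first, which we call *purifications*, are the standard way to extend lower bounds and amplification theorems to approximate privacy [1, 2, 6].

Existing general purifications multiply $\varepsilon$ by a constant. This matters at the larger values of $\varepsilon$ used in federated learning [7]. For example, the minimax squared error of estimating a distribution on $d$ symbols from $n$ pure reports is of order $d/(ne^\varepsilon)$ when $1\le\varepsilon\le\ln d$ and $n$ is large [16]. A lower bound transferred at privacy level $2\varepsilon$ loses a factor $e^\varepsilon$.

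**Notations.** A *randomizer* is a family $q=(q_x)_{x\in\mathcal X}$ of probability measures on a measurable space $\mathcal Z$. It is $(\varepsilon,\delta)$-*private* if
$$q_x(T)\le e^\varepsilon q_{x'}(T)+\delta$$
for all inputs $x,x'$ and events $T$. It is $\varepsilon$-*private* if this holds with $\delta=0$. We write $y_+=\max\{y,0\}$ and $[n]=\{1,\dots,n\}$. Throughout, $0<\varepsilon\le\varepsilon'\le2\varepsilon$, and
$$\alpha=e^\varepsilon,\qquad \beta=e^{\varepsilon'},\qquad \eta=\varepsilon-\frac{\varepsilon'}2,\qquad \kappa=\frac{\sinh\eta}{\sqrt{\alpha-1}}.$$
As $\varepsilon'$ goes from $\varepsilon$ to $2\varepsilon$, the coefficient $\kappa$ decreases from $\frac12\sqrt{1-e^{-\varepsilon}}$ to $0$.

**Models of interaction.** A protocol involves a server and $n$ users, each holding one input. Its transcript includes the server's coins and determines the output. We assume that protocols halt almost surely and have countably many transcripts.

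- **Sequential interaction.** Each user speaks at most once, through a randomizer that the server chooses from the transcript so far. The protocol is $(\varepsilon,\delta)$-private if every randomizer it can choose is $(\varepsilon,\delta)$-private.
- **No interaction.** This is the special case in which the randomizers do not depend on earlier messages.
- **Full interaction.** Users may speak repeatedly and keep private state. The protocol is $(\varepsilon,\delta)$-private if its transcript satisfies the privacy inequality for any two input vectors that differ in one user [9].

The *distance* between two randomizers, or two protocols, is the supremum over inputs of the total variation distance between their outputs. Our aim is to find how small this distance can be when an $(\varepsilon,\delta)$-private procedure is replaced by an $\varepsilon'$-private one.

## 2 Previous works and purification by clipping

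For a randomizer with two inputs, one can remove $\delta$ at distance $O(\delta)$ without changing $\varepsilon$. This goes back to Dwork, Rothblum and Vadhan [5], and Duchi and Rogers [4] use it to prove estimation lower bounds. With many inputs, the corrections made for different pairs need not agree.

Bun, Nelson and Stemmer [1] gave a general purification of noninteractive protocols with $\varepsilon'=10\varepsilon$, for $\varepsilon\le1/4$. Cheu, Smith, Ullman, Zeber and Zhilyaev [2] obtained $8\varepsilon$ for large $\varepsilon$. Joseph, Mao, Neel and Roth [9] adapted these conversions to sequential interaction.

The best general bound we know of is due to Feldman, McMillan and Talwar [6, Section 3.1], and can be described in three steps.

1. **Reference.** Fix an input $x_0$ and let $p=q_{x_0}$.
2. **Clipping.** Force the density of each $q_x$ relative to $p$ into $[e^{-\varepsilon},e^\varepsilon]$.
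3. **Normalization.** Restore total mass one without leaving this interval.

The result is $2\varepsilon$-private and within distance $\delta$ of $q$. They note that the doubling can be avoided if all the $q_x$ happen to be $(\varepsilon/2,\delta)$-close to one reference measure, as for Gaussian noise added to a point of a Euclidean ball.

## 3 Our contributions

The clipping argument leaves three questions.

- Can every randomizer be purified without increasing $\varepsilon$, at a distance independent of its alphabets?
- How small must $\delta$ be for this to work across $n$ users?
- Does the answer change when users may speak more than once?

We answer the first question affirmatively. We also determine the whole trade-off between $\varepsilon'$ and distance, including its leading constant (Section 4). The main step is to let the clipping interval depend on the output, and to choose the intervals for all inputs at once by a minimax argument.

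For the second question, the threshold is $\delta\asymp1/n^2$ at every fixed $\varepsilon'\in[\varepsilon,2\varepsilon)$ (Section 5). The customary condition $\delta=o(1/n)$ suffices at $2\varepsilon$, but at no smaller value. The lower bound holds even if the pure algorithm is run by a trusted curator.

For the third question, we show that no multiplier below two is possible under full interaction, even when $\delta$ is exponentially small in $n$ (Section 6). In that model, approximate local privacy with negligible $\delta$ is therefore strictly more powerful than pure local privacy at the same $\varepsilon$.

## 4 Single-user purification and likelihood bands

**Definition 1 (Purification distance).** Let $\Delta(\varepsilon,\varepsilon',\delta)$ be the supremum, over all $(\varepsilon,\delta)$-private randomizers $q$, of the distance from $q$ to the set of $\varepsilon'$-private randomizers on the same spaces.

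Fix such a $q$ and a reference $p=q_{x_0}$. Let $r_x$ be the density of the part of $q_x$ that is absolutely continuous with respect to $p$, and put
$$g_x=\min\{\alpha,\max\{1/\alpha,r_x\}\}.$$
These clipped densities lie in an interval whose endpoints have ratio $\alpha^2$. At each output we will keep a subinterval whose endpoints have ratio $\beta$.

**Definition 2 (Floor).** A *floor* is a measurable function $c:\mathcal Z\to[1/\alpha,\alpha/\beta]$. Its *band* at $z$ is $[c(z),\beta c(z)]$. Its two costs at input $x$ are
$$\operatorname{over}_x(c)=\int(g_x-\beta c)_+\,dp,\qquad \operatorname{under}_x(c)=\int(c-g_x)_+\,dp.$$

Every floor satisfies $c\le1\le\beta c$, so the following algorithm is well defined.

> **Algorithm 1: Projection onto a band**
>
> **Input:** randomizer $q$, reference $p$, floor $c$, user input $x$.
>
> 1. Set $y=\min\{\beta c,\max\{c,r_x\}\}$.
> 2. If $\int y\,dp\le1$, let $\tilde y$ be a convex combination of $y$ and $\beta c$ with integral one.
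> 3. Otherwise, let $\tilde y$ be a convex combination of $y$ and $c$ with integral one.
> 4. **Return** a sample from the measure $\tilde q_x$ with density $\tilde y$ relative to $p$.

**Lemma 1** (Appendix A.1). *The randomizer $\tilde q$ is $\varepsilon'$-private, and for every $x$,*
$$d_{\rm TV}(q_x,\tilde q_x)\le\delta+\max\{\operatorname{over}_x(c),\operatorname{under}_x(c)\}.$$

It remains to find one floor that is cheap for all inputs. Suppose that, at some output, many inputs lie above the band and many lie below it. Every pair with one input of each kind then violates pure privacy. Approximate privacy thus controls the *product* of the two fractions, and balancing them gives a square root.

**Lemma 2** (Appendix A.2). *There is a floor $c$ such that $\operatorname{over}_x(c)\le\kappa\sqrt\delta$ and $\operatorname{under}_x(c)\le\kappa\sqrt\delta$ for every $x\in\mathcal X$.*

**Computing the floor.** For finite spaces, minimizing the largest cost is a linear program with $O(|\mathcal X||\mathcal Z|)$ variables and constraints. It is solved once, before any data are seen. We make no efficiency claim for randomizers that are given only implicitly.

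The two lemmas give the upper bound in our first theorem. The lower bound is proved in Appendix B.2.

**Theorem 1.** *For all $0<\varepsilon\le\varepsilon'\le2\varepsilon$ and $\delta\in(0,1)$,*
$$\max\{\kappa\sqrt\delta,\ \delta\}\ \le\ \Delta(\varepsilon,\varepsilon',\delta)\ \le\ \kappa\sqrt\delta+\delta.$$
*In particular, every $(\varepsilon,\delta)$-private randomizer is within distance $\frac12\sqrt{(1-e^{-\varepsilon})\delta}+\delta$ of an $\varepsilon$-private randomizer.*

At $\varepsilon'=2\varepsilon$ there is only one floor, and we recover the bound of [6]. At every smaller $\varepsilon'$, the optimal error has order $\sqrt\delta$ as $\delta\to0$.

## 5 Purification with sequential interaction

Purifying each randomizer of a protocol multiplies the error by at most $n$. One could hope to do better by redesigning the protocol as a whole. The next theorem shows that this cannot move the threshold for $\delta$. An algorithm is *centrally $\varepsilon'$-private* if it sees all the inputs and only its output is required to be $\varepsilon'$-private with respect to each user. Every $\varepsilon'$-private local protocol has this property.

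**Theorem 2.**

1. *Every sequentially interactive $(\varepsilon,\delta)$-private protocol with $n$ users is within distance $n(\kappa\sqrt\delta+\delta)$ of an $\varepsilon'$-private protocol with the same rounds and message alphabets.*
2. *Suppose that $\varepsilon'<2\varepsilon$ and $0<\delta\le(1-e^{-\varepsilon})/4$. There is a noninteractive $(\varepsilon,\delta)$-private protocol with $n$ users whose distance from every centrally $\varepsilon'$-private algorithm is at least*
$$1-\exp\!\left(-\tfrac17\,n\kappa\sqrt\delta\,\tanh\eta\right).$$

The proof is in Appendix B.3. For fixed $\varepsilon\le\varepsilon'<2\varepsilon$, the worst-case distance tends to zero exactly when $n^2\delta\to0$.

Part 1 transfers lower bounds for learning and estimation without changing $\varepsilon$. For a problem with loss in $[0,1]$, let $R_n(\varepsilon,\delta)$ be the minimax risk over sequentially interactive protocols, or over noninteractive ones. Then
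$$R_n(\varepsilon,0)-n\left(\tfrac12\sqrt\delta+\delta\right)\ \le\ R_n(\varepsilon,\delta)\ \le\ R_n(\varepsilon,0).$$
If the pure risk is at least inverse polynomial in $n$, a small enough inverse polynomial $\delta$ cannot improve even its leading constant.

## 6 A separation under full interaction

Under full interaction, a user can make a random choice early and answer a question about it later. We use this to construct a protocol in which a user reveals $2\varepsilon$ about one pair of inputs. Any pair fixed in advance is unlikely to be the exposed one. The other users can nevertheless steer the exposed pair so that it contains the true input.

Fix integers $m,\ell\ge2$. Let $V=\mathbb F_2^\ell$, and let $\mathbb F$ be the field with $Q=2^{m\ell}$ elements. We identify its additive group with $V^m$. Put $\mathcal S=(V\setminus\{0\})^m$. There are three kinds of users.

- Each of $m$ *targets* holds an input $x_j\in V$.
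- Each of $k$ users in *group A* holds a table $(u_s,w_s)_{s\in\mathcal S}$ with entries in $\mathbb F^6\times\mathbb F$.
- Each of $k$ users in *group B* holds a table $(v_s)_{s\in\mathcal S}$ with entries in $\mathbb F^6$.

Here $k=O_\varepsilon(m\ell)$ is the length of a binary error-correcting code specified in Appendix C. Randomized response reports a bit truthfully with probability $\alpha/(1+\alpha)$ and flips it otherwise.

> **Algorithm 2: The exposed-pair protocol**
>
> 1. Target $j$ sends a uniform $s_j\in V\setminus\{0\}$. Let $s=(s_1,\dots,s_m)$.
> 2. The $i$th user of each group encodes entry $s$ of their table and sends bit $i$ of the codeword by randomized response. The server decodes $(\hat u,\hat w)$ and $\hat v$, and announces $y=\langle\hat u,\hat v\rangle+\hat w\in V^m$.
> 3. Target $j$ sends $\sigma_j\in\{0,1,\bot\}$. For $b\in\{0,1\}$,
> $$\Pr(\sigma_j=b)=\frac1{1+\alpha}\cdot\begin{cases}\alpha&\text{if }x_j=y_j+bs_j,\\ 1/\alpha&\text{if }x_j=y_j+(1-b)s_j,\\ 1&\text{otherwise.}\end{cases}$$
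> 4. **Return** $(s,\sigma)$.

A pure protocol could imitate the third round if it knew which member of $\{y_j,y_j+s_j\}$ was the plausible input. On our hard inputs, learning this requires finding a second table entry that points to $x_j$. Such entries are rare, and the privacy budgets of the two groups in effect allow only a constant number of entries to be read.

**Theorem 3.** *Fix $0<\varepsilon\le\varepsilon'<2\varepsilon$. There is a constant $C=C(\varepsilon,\varepsilon')$ such that, for all $m,\ell\ge2$, Algorithm 2 has $n\le Cm\ell$ users and is $\left(\varepsilon,1/(2^\ell-1)\right)$-private. Its distance from every fully interactive $\varepsilon'$-private protocol on the same users is at least*
$$1-Cm^{-1/3}.$$

We prove the theorem in Appendix C. Taking $m$ to be a large constant gives distance $0.99$ with $\delta=2^{-\Omega(n)}$. The privacy guarantee holds for each user even if the server and all other users deviate from the protocol. The tables are exponentially large, although each user sends at most $\ell+2$ bits.

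## A Properties of likelihood bands

Let $\zeta_x$ be the mass of the part of $q_x$ that is singular to $p$. Privacy for the pairs $(x,x_0)$, $(x_0,x)$ and $(x,x')$ gives, respectively,
$$\zeta_x+\int(r_x-\alpha)_+\,dp\le\delta,\qquad \int(1/\alpha-r_x)_+\,dp\le\delta/\alpha,\qquad \int(r_x-\alpha r_{x'})_+\,dp\le\delta.\tag{1}$$
If $g_x>\alpha g_{x'}$ at some point, then $g_x>1>g_{x'}$ there. Hence $g_x\le r_x$ and $g_{x'}\ge r_{x'}$ at that point. It follows that
$$\int(g_x-\alpha g_{x'})_+\,dp\le\delta\qquad\text{for all }x,x'.\tag{2}$$

### A.1 Proof of Lemma 1

Every $\tilde q_x$ has density between $c$ and $\beta c$, so $\tilde q$ is $\varepsilon'$-private.

In Step 2 we have $\tilde y\ge y\ge\min\{r_x,\beta c\}$. The total variation distance equals the mass removed from $q_x$, which by (1) is at most
$$\zeta_x+\int(r_x-\beta c)_+\,dp=\zeta_x+\int(r_x-\alpha)_+\,dp+\operatorname{over}_x(c)\le\delta+\operatorname{over}_x(c).$$

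In Step 3 we have $\tilde y\le y\le\max\{r_x,c\}$. The distance also equals the mass added to $q_x$, which is at most
$$\int(c-r_x)_+\,dp=\int(1/\alpha-r_x)_+\,dp+\operatorname{under}_x(c)\le\delta+\operatorname{under}_x(c).\qquad\blacksquare$$

### A.2 Proof of Lemma 2

We first bound every weighted average of the costs, and then pass to the worst case.

**Weighted averages.** Let $X,X'$ be independent random inputs with finite supports and possibly different laws. Let $\lambda\in[0,1]$. We claim that some floor satisfies
$$\lambda\,\mathbb E\operatorname{over}_X(c)+(1-\lambda)\,\mathbb E\operatorname{under}_{X'}(c)\le\kappa\sqrt\delta.\tag{3}$$

Fix $z$, and write $G=g_X(z)$, $G'=g_{X'}(z)$ and $I=[1/\alpha,\alpha/\beta]$. For $t\in I$, define
$$\phi(t)=\lambda\beta\Pr(G>\beta t),\qquad \psi(t)=(1-\lambda)\Pr(G'<t).$$
Since $G\le\alpha$ and $G'\ge1/\alpha$, the integrand at $z$ of the left side of (3) is
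$$K(z)=\int_{c(z)}^{\alpha/\beta}\phi(t)\,dt+\int_{1/\alpha}^{c(z)}\psi(t)\,dt.$$
The function $\phi$ is nonincreasing, $\psi$ is nondecreasing, and $\psi(1/\alpha)=0$. Choose
$$c(z)=\sup\{t\in I:\psi(t)\le\phi(t)\}.$$
This is a Borel function of finitely many values $g_x(z)$, so $c$ is a floor. With this choice, Cauchy–Schwarz gives
$$K(z)=\int_I\min\{\phi,\psi\}\le\int_I\sqrt{\phi\psi}\le\left(|I|\int_I\phi\psi\right)^{1/2},\qquad |I|=\frac{\alpha^2-\beta}{\alpha\beta}.$$
By independence,
$$\int_I\phi\psi=\lambda(1-\lambda)\beta\int_I\Pr(G'<t<G/\beta)\,dt\le\tfrac14\,\mathbb E(G-\beta G')_+.$$
We have $G/G'\le\alpha^2$, and $(\rho-\beta)/(\rho-\alpha)$ is nondecreasing for $\rho>\beta$. Therefore
$$(G-\beta G')_+\le\frac{\alpha^2-\beta}{\alpha^2-\alpha}\,(G-\alpha G')_+.$$
Combining these bounds with the identity $\sinh\eta=(\alpha^2-\beta)/(2\alpha\sqrt\beta)$ yields
$$K(z)\le\kappa\sqrt{\mathbb E\left(g_X(z)-\alpha g_{X'}(z)\right)_+}.$$
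Now integrate over $z\sim p$. Jensen's inequality and (2) prove (3).

**All inputs at once.** The floors form a bounded, closed, convex subset of $L^2(p)$, which is therefore weakly compact. Each cost is convex and norm-continuous in $c$, hence weakly lower semicontinuous.

Fix a finite set $\mathcal X_0\subseteq\mathcal X$. Every convex combination of its $2|\mathcal X_0|$ costs has the form of the left side of (3). The minimax theorem [14] allows a minimum and a maximum over compact convex sets to be exchanged when the payoff is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second. It gives a single floor for which all these costs are at most $\kappa\sqrt\delta$.

Thus the weakly closed sets
$$\left\{c:\operatorname{over}_x(c)\le\kappa\sqrt\delta,\ \operatorname{under}_x(c)\le\kappa\sqrt\delta\right\},\qquad x\in\mathcal X,$$
have the finite intersection property. By compactness they have a common point. $\blacksquare$

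## B Lower bounds from signed subsets

### B.1 The hard randomizer

Let $d,d_+,d_-$ be positive integers with $d_++d_-\le d$ and $d_-\ge\beta d_+$. The *signed subset randomizer* takes $x\in[d]$ and outputs disjoint sets $A,B\subseteq[d]$ of sizes $d_+,d_-$. The probability of $(A,B)$ is proportional to $\alpha$ if $x\in A$, to $1/\alpha$ if $x\in B$, and to $1$ otherwise. Write
$$a=\Pr(x\in A),\qquad b=\Pr(x\in B).$$
By symmetry, neither depends on $x$.

**Lemma 3.** *Suppose that $\varepsilon'<2\varepsilon$ and $0<\delta\le(1-1/\alpha)/4$. There is a sequence of $(\varepsilon,\delta)$-private signed subset randomizers along which*
$$a-b\to2\kappa\sqrt\delta,\qquad \frac{a-b}{a+b}\to\tanh\eta.$$

*Proof.* Put $\rho_\pm=d_\pm/d$. The average weight of an output is
$$W=1+(\alpha-1)\rho_+-(1-1/\alpha)\rho_-.$$
Since $\rho_-\ge\alpha\rho_+$, we have $W\le1$. Also $a=\alpha\rho_+/W$ and $b=\rho_-/(\alpha W)$.

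The likelihood ratio between $x$ and $x'$ exceeds $\alpha$ only when $x\in A$ and $x'\in B$. The randomizer is therefore $(\varepsilon,\delta_0)$-private with
$$\delta_0=\frac{\alpha-1}{W}\cdot\frac{d_+d_-}{d(d-1)}\le(\alpha-1)\,ab\,\frac d{d-1}.\tag{4}$$

Consider real parameters $(\rho_+,\rho_-)=(\rho,\beta\rho)$ with $0<\rho\le1/(1+\beta)$. Along this segment $a/b=e^{2\eta}$, and $ab\to0$ as $\rho\to0$. At the other endpoint $a+b=1$, so
$$(\alpha-1)ab=\frac{\alpha-1}{4\cosh^2\eta}\ge\frac{\alpha-1}{4\alpha}\ge\delta.$$
For any $\delta_1\in(0,\delta)$, some interior point thus has $(\alpha-1)ab=\delta_1$. At that point $a-b=2\kappa\sqrt{\delta_1}$ and $(a-b)/(a+b)=\tanh\eta$.

Take $d_+=\lfloor\rho d\rfloor$ and $d_-=\lceil\beta\rho d\rceil$. For large $d$ these sizes are admissible, and (4) is at most $\delta$. Letting $d\to\infty$ and then $\delta_1\to\delta$ proves the lemma. $\blacksquare$

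### B.2 Proof of Theorem 1

The upper bound follows from Lemmas 1 and 2.

**The bound $\delta$.** Consider the randomizer that reveals $x\in[d]$ with probability $\delta$ and otherwise outputs $\bot$. It is $(0,\delta)$-private. On a uniform input, an $\varepsilon'$-private randomizer outputs that input with probability at most $\beta/d$. The distance is therefore at least $\delta-\beta/d$, and we let $d\to\infty$.

**The bound $\kappa\sqrt\delta$.** If $\varepsilon'=2\varepsilon$ or $\delta>(1-1/\alpha)/4$, then $\kappa\sqrt\delta\le\delta$ and we are done. Otherwise, use Lemma 3 with a uniform input $x$, and set
$$Y=\mathbf 1\{x\in A\}-\mathbf 1\{x\in B\}.$$
Under the signed subset randomizer, $\mathbb EY=a-b$. Under an $\varepsilon'$-private randomizer, any two inputs have posterior probabilities within a factor $\beta$. Since $|B|\ge\beta|A|$, this gives $\mathbb EY\le0$. As $Y\in[-1,1]$, the distance is at least $(a-b)/2$, which tends to $\kappa\sqrt\delta$. $\blacksquare$

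### B.3 Proof of Theorem 2

**Upper bound.** Replace every randomizer that the server can choose by its purification from Lemmas 1 and 2. Run the two protocols with the same server coins. While their transcripts agree, couple the next messages maximally. Each of the at most $n$ messages causes a first disagreement with probability at most $\kappa\sqrt\delta+\delta$.

**Lower bound.** The argument uses the bounded posterior odds of pure privacy, as in [11, 15]. Put $\theta=(a-b)/(a+b)$. By Lemma 3, we may fix a signed subset randomizer with $\theta\in(0,1)$ and
$$(a-b)\theta\ge\tfrac{12}7\,\kappa\sqrt\delta\,\tanh\eta.$$
Every user applies it, and the server outputs all the messages $z=(A_i,B_i)_{i\le n}$.

Draw the inputs independently and uniformly. Let $P$ be the joint law of inputs and output under this protocol, and let $P'$ be their joint law under a centrally $\varepsilon'$-private algorithm. Define
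$$Y_i=\mathbf 1\{x_i\in A_i\}-\mathbf 1\{x_i\in B_i\},\qquad T=\prod_{i=1}^n(1+\theta Y_i).$$

Under $P'$, condition on $z$ and $x_1,\dots,x_{i-1}$. The posterior of $x_i$ is proportional to the likelihood of $z$ averaged over the later inputs, so its values are within a factor $\beta$ of each other. The conditional mean of $Y_i$ is therefore at most zero. Iterating gives $\mathbb E_{P'}T\le1$.

Under $P$, the $Y_i$ are independent, and
$$\mathbb E_P(1+\theta Y_i)^{-1/2}=1-(a+b)\left(1-\frac{\sqrt{1+\theta}+\sqrt{1-\theta}}2\right)\le1-\frac{(a+b)\theta^2}8.$$
Since $(a+b)\theta=a-b$, Hölder's inequality gives
$$1-d_{\rm TV}(P,P')\le\sum P^{2/3}(P')^{1/3}\le\left(\mathbb E_PT^{-1/2}\right)^{2/3}\left(\mathbb E_{P'}T\right)^{1/3}\le e^{-n(a-b)\theta/12}.$$
Finally, $d_{\rm TV}(P,P')$ is the average over input vectors of the distance between the two output laws. Some input vector therefore attains the claimed bound. $\blacksquare$

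## C Proof of Theorem 3

We first check the size and privacy of Algorithm 2. We then define random inputs and a score on which it performs well, and show that pure protocols rarely reach that score. Constants in $O(\cdot)$ depend only on $\varepsilon$ and $\varepsilon'$.

### C.1 Size and privacy

**The code.** A table entry has at most $7m\ell$ bits. For $k\ge42m\ell$, the Gilbert–Varshamov bound gives a binary code of length $k$ with $Q^7$ codewords and minimum distance at least $k/4$. Randomized response has Bhattacharyya coefficient $1/\cosh(\varepsilon/2)$. By a union bound, maximum likelihood decoding of any transmitted codeword fails with probability at most
$$Q^7\cosh(\varepsilon/2)^{-k/4}.$$
Choose $k=C_0m\ell$, with an integer $C_0=C_0(\varepsilon)\ge42$ that makes this at most $1/Q$. Then $n=m+2k\le(2C_0+1)m\ell$.

**Privacy.** A member of either group sends one randomized response bit, which is $\varepsilon$-private.

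Target $j$ sends $\bot$ with probability $\frac{\alpha-1}{\alpha(\alpha+1)}$ if $x_j\in\{y_j,y_j+s_j\}$, and with probability $\frac{\alpha-1}{\alpha+1}$ otherwise. So for distinct inputs $x,x'$, the probabilities of each of the three answers are within a factor $\alpha$, unless $\{x,x'\}=\{y_j,y_j+s_j\}$. This exception requires $s_j=x+x'$, which has probability $1/(2^\ell-1)$ whatever the other parties do. On all other transcripts the likelihood ratio is at most $\alpha$.

### C.2 The hard inputs and the score

Let $\rho=m^{-1/3}$, and generate the inputs as follows.

1. Draw $x_1,\dots,x_m$ independently and uniformly from $V$.
2. For each $s\in\mathcal S$ and $j\in[m]$, independently draw a bit $\pi_{s,j}$ with mean $\rho$.
3. Given these, draw the *hints* $h_{s,j}$ independently. The hint is uniform on $\{x_j,x_j+s_j\}$ if $\pi_{s,j}=1$, and uniform on $V$ otherwise. Regard $h_s=(h_{s,j})_j$ as an element of $\mathbb F$.
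4. Draw all $u_s,v_s\in\mathbb F^6$ independently and uniformly, and set $w_s=h_s-\langle u_s,v_s\rangle$.
5. Give the table $(u,w)$ to every member of group A, and $v$ to every member of group B.

For an output $(s,\sigma)$, define
$$\varphi_j(x)=\begin{cases}0&\text{if }\sigma_j=\bot,\\ 1&\text{if }\sigma_j\ne\bot\text{ and }x=h_{s,j}+\sigma_js_j,\\ -\beta&\text{otherwise,}\end{cases}\qquad\qquad Y_j=\pi_{s,j}\,\varphi_j(x_j).$$
Set
$$\gamma=\frac{\alpha-\beta/\alpha}{1+\alpha}>0,\qquad \tau=\frac{\gamma\rho m}2,\qquad \mathcal E=\Big\{\sum_jY_j\ge\tau\Big\}.$$

Algorithm 2 announces $y=h_s$ except with probability $2/Q$. In an ideal execution that always announces $h_s$, the $Y_j$ are independent, have mean $\gamma\rho$, and satisfy $|Y_j|\le\beta$. Chebyshev's inequality gives
$$\Pr_{\text{Alg. 2}}(\mathcal E)\ge1-\frac2Q-\frac{m\beta^2}{\tau^2}=1-O(m^{-1/3}).\tag{5}$$

### C.3 Pure protocols have low degree in the hints

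Fix a fully interactive $\varepsilon'$-private protocol. The users have independent private coins, so the probability of a transcript $t$ factors as
$$\mu(t)\prod_{i=1}^nf_i(t,\text{input of user }i).$$
Here $f_i$ is the probability that user $i$ sends its messages in $t$ when presented with the other parts of $t$, and $\mu(t)$ accounts for the server.

By pure privacy, a transcript that is possible on one input vector is possible on all. We discard the other transcripts. Changing the input of user $i$ alone shows that the values of $f_i(t,\cdot)$ are within a factor $\beta$ of each other. Absorbing their minima into $\mu(t)$, we may assume that
$$1\le f_i\le\beta,\qquad \sum_t\mu(t)\le1.\tag{6}$$

We number the targets $1,\dots,m$. Let $f^A_t(u,w)$ and $f^B_t(v)$ be the products of the factors in the two groups, each of which is at most $\beta^k$. Define
$$\Phi_t(h)=\mathbb E\left[f^A_t(u,w)f^B_t(v)\mid h\right].$$
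The next lemma uses the Fourier decay of block inner products, a standard tool in communication complexity [3, 8, 13].

**Lemma 4.** *There is an integer $R=R(\varepsilon)$ with the following property. For each $t$ there is a function $\tilde\Phi_t$, which is a sum of functions of at most $R$ blocks $h_s$ each, such that*
$$\max_h|\Phi_t(h)-\tilde\Phi_t(h)|\le\frac1{2\beta^{m+1}Q^2}.$$

*Proof.* If $(u,w,v)$ is uniform and $h_s=\langle u_s,v_s\rangle+w_s$, then $h$ is uniform. Moreover, the law of the tables given $h$ is the one in Appendix C.2. Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. The Fourier coefficient of $\Phi_t$ at $\xi\in\mathbb F^{\mathcal S}$ is thus
$$\mathbb E_{u,w,v}\left[f^A_t(u,w)\,\chi\Big(\sum_s\xi_sw_s\Big)\,f^B_t(v)\,\chi\Big(\sum_s\xi_s\langle u_s,v_s\rangle\Big)\right].$$

Suppose that $\xi$ has $r$ nonzero entries. Fix $w$, and fix $u_s,v_s$ wherever $\xi_s=0$. In the remaining variables, the last character is a $\pm1$ matrix of order $Q^{6r}$ with orthogonal rows. Its operator norm is $Q^{3r}$, so the coefficient has absolute value at most $\beta^{2k}Q^{-3r}$.

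At most $(|\mathcal S|Q)^r\le Q^{2r}$ vectors $\xi$ have $r$ nonzero entries. Let $\tilde\Phi_t$ consist of the Fourier terms with $r\le R$. The error is at most
$$\beta^{2k}\sum_{r>R}Q^{-r}\le\beta^{2k}Q^{-R}.$$
It suffices to have $2\beta^{n+1}\le Q^{R-2}$. Since $\beta\le e^{2\varepsilon}$ and $n\le(2C_0+1)\log_2Q$, this holds for some $R$ depending only on $\varepsilon$. $\blacksquare$

### C.4 Centering the score

For a transcript $t$ with output $(s,\sigma)$, let $H_j=\{h_{s,j},h_{s,j}+s_j\}$ and define
$$D_j=Y_j-\pi_{s,j}\,\frac{\sum_{x\in H_j}f_j(t,x)\varphi_j(x)}{\sum_{x\in H_j}f_j(t,x)}.$$
On $H_j$, the function $\varphi_j$ either vanishes or takes the two values $1$ and $-\beta$. By (6), the subtracted term is at most zero. Hence
$$D_j\ge Y_j,\qquad |D_j|\le2\beta.$$
Note that $D_j$ depends only on $t$, $x_j$, $h_{s,j}$ and $\pi_{s,j}$. Put $D=\sum_jD_j$.

**Lemma 5.** *For every $j$ and every function $\psi:\mathbb R\to[-1,1]$,*
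$$\big|\mathbb E[D_j\,\psi(D-D_j)]\big|=O(\rho^2+1/Q).$$

*Proof.* For $J\subseteq\mathcal S$, let $\Gamma(J)$ be the expectation of $D_j\psi(D-D_j)$ conditioned on $\{s:\pi_{s,j}=1\}=J$.

**Sets of size at most one.** If $J$ is empty, then $D_j=0$. Suppose that $J=\{s^*\}$, and condition on $\pi$, the hints, the tables and the other targets' inputs. Only the hint $h_{s^*,j}$ carries information about $x_j$. So $x_j$ is uniform on $\{h_{s^*,j},h_{s^*,j}+s^*_j\}$.

Conditioning further on $t$ reweights these two points by $f_j(t,\cdot)$ and fixes $D-D_j$. If the output index is $s^*$, then $D_j$ has conditional mean zero by its definition. For any other output index, $D_j=0$. Thus
$$\Gamma(J)=0\qquad\text{whenever }|J|\le1.\tag{7}$$

**Approximation by a polynomial.** Let $s(t)$ be the output index of transcript $t$, and let $\Psi_t$ be the value of $D_j\psi(D-D_j)$ on that transcript. This value is a function of $x=(x_1,\dots,x_m)$, $h_{s(t)}$ and $\pi_{s(t)}$, and it is bounded by $2\beta$ in absolute value. Averaging over the tables gives
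$$\Gamma(J)=\sum_t\mu(t)\,\mathbb E\left[\Phi_t(h)\,\Psi_t\prod_{i=1}^mf_i(t,x_i)\ \middle|\ J\right].$$
Define $\tilde\Gamma$ by replacing $\Phi_t$ with $\tilde\Phi_t$. By (6) and Lemma 4, this series converges absolutely and
$$|\Gamma(J)-\tilde\Gamma(J)|\le Q^{-2}\qquad\text{for all }J.\tag{8}$$

Given $x$ and $J$, the blocks $(h_s,\pi_s)$ are independent. The law of block $s$ depends on $J$ only through $\mathbf 1\{s\in J\}$, and the law of $x$ does not depend on $J$. Each term of $\tilde\Phi_t\Psi_t$ involves at most $R+1$ blocks. Therefore $\tilde\Gamma$ is a multilinear polynomial of degree at most $R+1$ in the indicators $\mathbf 1\{s\in J\}$.

**Reduction to one variable.** We symmetrize, as in the polynomial method [12]. Let $F(\lambda)=\mathbb E\,\tilde\Gamma(J)$, where $J$ contains each index independently with probability $\lambda$. Then $F$ is a polynomial of degree at most $R+1$, and $|F|\le2\beta+1$ on $[0,1]$. By (7) and (8),
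$$|F(0)|\le Q^{-2},\qquad |F'(0)|=\Big|\sum_{s\in\mathcal S}\big(\tilde\Gamma(\{s\})-\tilde\Gamma(\emptyset)\big)\Big|\le\frac2Q.$$

Markov's polynomial inequality states that a real polynomial $G$ of degree at most $r$ satisfies $\max_{[0,1]}|G'|\le2r^2\max_{[0,1]}|G|$. Applying it twice gives $|F''|\le4(R+1)^4(2\beta+1)$ on $[0,1]$. By Taylor's theorem, $|F(\rho)|=O(\rho^2+1/Q)$. By (8), the expectation in the lemma is within $Q^{-2}$ of $F(\rho)$. $\blacksquare$

### C.5 Completing the proof

Take $\psi(y)=\max\{-1,\min\{1,y/\tau\}\}$. This function is $1/\tau$-Lipschitz and satisfies $y\psi(y)\ge\tau\mathbf 1\{y\ge\tau\}$ for all $y$. Since $D\ge\sum_jY_j$, the pure protocol has
$$\tau\Pr(\mathcal E)\le\mathbb E[D\psi(D)]\le\sum_{j=1}^m\left(\mathbb E[D_j\psi(D-D_j)]+\frac{4\beta^2}\tau\right).$$
Apply Lemma 5, and substitute $\tau=\gamma\rho m/2$, $\rho=m^{-1/3}$ and $Q\ge2^m$. This gives
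$$\Pr(\mathcal E)=O\left(\rho+\frac1{\rho Q}+\frac1{\rho^2m}\right)=O(m^{-1/3}).\tag{9}$$

By (5) and (9), the joint laws of the inputs, $\pi$, $h$ and the output under the two protocols are at total variation distance $1-O(m^{-1/3})$. In both protocols, the output depends on $\pi$ and $h$ only through the inputs. This distance is therefore the average, over the random input vector, of the distance between the two output laws. Some input vector attains at least the average, which proves Theorem 3. $\blacksquare$
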